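# A Sharp Game-Dependent Steplength Condition for Iterative Tikhonov Regularization in Monotone Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the iterative Tikhonov scheme for finite-dimensional monotone Nash games, with steplengths $\gamma_k$ and regularization parameters $\epsilon_k\downarrow0$ such that $\sum_k\gamma_k\epsilon_k=\infty$. Earlier guarantees make the ratio $\gamma_k/\epsilon_k$ vanish, at least on average, or tie it to a Lipschitz constant. We show that the relevant constant is the largest frequency $\rho$ of the persistent oscillations of gradient play. This number is finite for every continuous monotone game with an equilibrium, is at most any Lipschitz constant, and is zero in potential games. Bounded iterates converge to the least-norm equilibrium whenever $\limsup_k\gamma_k/\epsilon_k<2/\rho^2$, with no Lipschitz or slow-variation assumption. For bounded strategy sets and $\gamma_k/\epsilon_k\to\theta<\infty$, we give a necessary and sufficient condition, game by game, for convergence under gradient errors of size $o(\epsilon_k)$. If the equilibrium is unique, this condition is $\theta\rho^2<2$. Finally, every schedule with $\gamma_k/\epsilon_k\to\infty$ fails on some Lipschitz game with $\rho=0$.

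## I. INTRODUCTION

Let $\mathcal G$ be a game among $N$ players, where player $i$ faces the problem

$$\text{minimize } f_i(x_i;x_{-i})\quad\text{subject to } x_i\in K_i .$$

Each $K_i\subseteq\mathbb R^{n_i}$ is closed and convex, and $f_i$ is convex and differentiable in $x_i$. Put $K=\prod_iK_i\subseteq\mathbb R^n$ and $F=(\nabla_{x_i}f_i)_{i=1}^N$. The Nash equilibria form the set

$$X^*=\mathrm{SOL}(K,F)=\{x\in K:\langle F(x),y-x\rangle\ge0\ \ \forall y\in K\};$$

see [11]. We consider games in which $F$ is continuous and monotone and $X^*\ne\emptyset$, and we write $x^*$ for the equilibrium of least norm. From now on, the subscript $k$ counts iterations. The *iterative Tikhonov scheme* is

$$x_{k+1}=\Pi_K\big(x_k-\gamma_k(F(x_k)+\epsilon_kx_k+\epsilon_ke_k)\big),\qquad x_0\in K. \tag{1}$$

It splits into one projection per player. The term $\epsilon_ke_k$ is a gradient error. We call a sequence satisfying (1) a *run*, and an *exact run* if $e_k\equiv0$.

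Schemes of this type go back to Bakushinskii and Polyak [1] and Bruck [4]. Our starting point is the theorem of Kannan and Shanbhag [14, Theorem 1]. It states that exact runs converge to $x^*$ if $F$ is Lipschitz, $X^*$ is bounded, both parameter sequences decrease to zero, and

$$\sum_k\gamma_k\epsilon_k=\infty,\qquad \frac{\gamma_k}{\epsilon_k}\to0,\qquad \sum_k\gamma_k^2<\infty,\qquad\frac{\epsilon_{k-1}-\epsilon_k}{\gamma_k\epsilon_k^2}\to0. \tag{2}$$

Partially coordinated and stochastic versions appear in [15], [16]. Tatarenko and Hacker [22] treat continuous mappings on compact sets with coupling constraints, and they retain the last two conditions in (2). In continuous time, Cominetti, Peypouquet and Sorin [8] show that bounded variation of the regularization parameter can replace the last condition. For $L$-Lipschitz mappings, Chen [7], Surina et al. [21] and Cai and Zheng [6] obtain residuals of order $k^{-1/2}$ with a constant ratio $\gamma_k/\epsilon_k\le1/(2L^2)$. The regime of proportional parameters is therefore of particular interest. However, the usual contraction estimate stops at the ratio $2/L^2$, and it is unavailable without Lipschitz continuity.

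We determine how large the ratio may be in a given game. The answer involves the largest frequency $\rho$ of the undamped oscillations of continuous-time gradient play. Assuming that $\epsilon_k\downarrow0$ and $\sum_k\gamma_k\epsilon_k=\infty$, we prove the following.

1. If $\limsup_k\gamma_k/\epsilon_k<2/\rho^2$, where $2/0=\infty$, then every bounded run with $e_k\to0$ converges to $x^*$ (Theorem 1). On unbounded strategy sets, a linear growth condition matched to the ratio ensures boundedness. This contains [14, Theorem 1].
2. If $K$ is bounded and $\gamma_k/\epsilon_k\to\theta<\infty$, then all runs with $e_k\to0$ converge to $x^*$ if and only if an explicit quadratic has only one stationary point on the set of undamped motions (Theorem 2).
3. If, in addition, $x^*$ lies in the relative interior of $X^*$, that condition is $\theta\rho^2<2$. When $\theta\rho^2>2$, even exact runs fail from an open set of initial points, provided the schedule is started at a sufficiently late index (Theorem 3).
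4. The ratio cannot be allowed to tend to infinity, even among Lipschitz games with $\rho=0$ (Proposition 4).

These results concern convergence, and we do not claim rates.

Section II defines $\rho$ and the quadratic. Section III proves the convergence theorem. Section IV treats proportional parameters, and Section V treats ratios that tend to infinity.

## II. PRELIMINARIES

The following assumption holds throughout.

*Assumption 1:* (A1) The set $K$ is closed and convex, $F$ is continuous and monotone on $K$, and $X^*\neq\emptyset$.

Then $X^*$ is closed and convex, and $\langle x^*,x-x^*\rangle\ge0$ on $X^*$. Let $\mathcal N_K$ denote the normal cone. The operator $A=F+\mathcal N_K$ is maximal monotone [19]. Let $A^0y$ be the least-norm element of $Ay$, so that $\|A^0y\|\le\|F(y)\|$. By [3, Theorem 3.1], *gradient play* $\dot y\in-Ay$ has a unique Lipschitz solution $S(t)y_0$, $t\ge0$, from each $y_0\in K$. Its right derivative is $-A^0S(t)y_0$ at every $t\geq 0$. The maps $S(t)$ are nonexpansive and fix every equilibrium.

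Define

$$K_r=\{x\in K:\|x-x^*\|\le r\},\qquad R_r=\bigcap_{t\ge0}S(t)K_r,\qquad R=\bigcup_{r>0}R_r,$$

and put $D=R-x^*$ and $V=\operatorname{span}D$.

The next lemma says that the motion on $R$ is linear. This phenomenon is known from Dafermos and Slemrod [9], Holding and Lestas [13], and Duvall and Sontag [10]. We prove the version needed here.

**Lemma 1:** The set $R$ is the union of the bounded trajectories of gradient play that are defined for all $t\in\mathbb R$. There is a skew-symmetric matrix $B$ with range in $V$ for which the following hold. Here $U(t)=\exp(tB)$, $G(x)=F(x)-B(x-x^*)$, and $P_0$ is the orthogonal projector onto $\ker B$.

(a) $D$ is closed and convex, $U(t)D=D$, and $S(t)(x^*+\eta)=x^*+U(-t)\eta$ for $\eta\in D$.

(b) $G(y)\perp V$ and $\langle G(y),x-y'\rangle\ge0$ for all $y,y'\in R$ and $x\in K$.

(c) $X^*-x^*=D\cap\ker B=P_0D$.

(d) $\operatorname{dist}(S(t)y,R)\to0$ as $t\to\infty$, uniformly on bounded subsets of $K$.

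*Proof:* The compact sets $S(t)K_r$ decrease to $R_r$. This gives (d) and $S(t)R_r=R_r$. A nonexpansive surjection of a compact metric space onto itself is an isometry [5, Section 1.6]. Hence $S$ extends to a group of isometries of $R_r$ fixing $x^*$. The first assertion follows. It also follows that $R\cap K_r=R_r$, so $R$ is closed.

Let $y,y'\in R_r$, and write $y=S(t)v$ and $y'=S(t)v'$ with $v,v'\in R_r$. Since $\|v-v'\|=\|y-y'\|$, nonexpansiveness and strict convexity of the norm force $S(t)$ to map the segment $[v,v']$ onto $[y,y']$. Thus $[y,y']\subseteq S(t)K_r$ for all $t$, and $R$ is convex.

Write $A^0y=F(y)+\nu(y)$ with $\nu(y)\in\mathcal N_K(y)$. For $y,y'\in R$, differentiating the constant function $\|S(t)y-S(t)y'\|^2$ gives

$$0=\langle F(y)-F(y'),y-y'\rangle+\langle\nu(y),y-y'\rangle+\langle\nu(y'),y'-y\rangle. \tag{3}$$

All three terms are nonnegative, so each is zero. In particular, $\nu(y)\perp V$.

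For $\eta\in D$, let $g(\eta)=A^0(x^*+\eta)$. This vector lies in $V$ because the trajectory stays in $R$. From (3) and $g(0)=0$ we obtain $\langle g(\eta),\eta'\rangle=-\langle\eta,g(\eta')\rangle$ on $D\times D$. Consequently, if $\sum_ja_j\eta_j=0$, then $\sum_ja_jg(\eta_j)$ is orthogonal to $D$ and therefore vanishes. So $g$ extends to a skew-symmetric linear map $B$ on $V$, and we set $B=0$ on $V^\perp$. This completes (a). Part (b) follows because $G=-\nu$ on $R$.

Finally, $X^*\subseteq R$, and a point $x^*+\eta\in R$ is an equilibrium exactly when $B\eta=0$. Since $P_0\eta=\lim_{T\to\infty}T^{-1}\int_0^TU(t)\eta\,dt\in D$, part (c) follows. ■

We call

$$\rho=\|B\|$$

the *cycling frequency* of the game. It does not depend on the choice of origin, and it vanishes exactly when $R=X^*$. It can be bounded without knowing $R$.

**Lemma 2:** Let $\phi$ be continuously differentiable near $x^*$, and suppose that $F-\nabla\phi$ is $L$-Lipschitz on a neighborhood of $x^*$ in $K$. Then $\rho\le L$. In particular, $\rho=0$ if $F$ is a gradient. Also, $\rho=0$ if $F$ is strictly monotone.

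*Proof:* Suppose $\rho>0$. Choose a unit vector $v\in V$ with $B^2v=-\rho^2v$, and a point $\eta$ close to $0$ in the relative interior $\operatorname{ri}D$. For small $r$, the circle $z(t)=x^*+\eta+rU(t)v$, $0\le t\le2\pi/\rho$, lies in $R$. By Lemma 1(b), $\oint\langle F(z),dz\rangle=2\pi\rho r^2$. Gradients and constant fields have zero circulation, so this integral is at most $Lr\cdot2\pi r$. The last claim follows from (3), which gives $R=\{x^*\}$. ■

Put $c=P_0x^*$. By Lemma 1(c),

$$\langle c,\eta\rangle=\langle x^*,P_0\eta\rangle\ge0\qquad\text{for all }\eta\in D. \tag{4}$$

For $\theta\ge0$, define

$$\Phi_\theta(\xi)=\langle c,\xi\rangle+\tfrac12\|\xi\|^2-\tfrac\theta4\|B\xi\|^2,\qquad \Sigma_\theta=\mathrm{SOL}(D,\nabla\Phi_\theta).$$

By (4), $0\in\Sigma_\theta$. For $\eta\in D$, the value $\Phi_\theta(\eta)$ is, up to a constant, the time average of $\frac12\|y\|^2-\frac\theta4\|\dot y\|^2$ along the trajectory through $x^*+\eta$. The first term comes from the regularization and the second from the explicit step. For smooth unconstrained games, terms of the second kind are familiar from backward error analysis [17], [20]. That analysis expands $F$ in a Taylor series, which is not possible here.

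## III. ITERATIVE TIKHONOV SCHEMES BELOW THE THRESHOLD

We compare the iterates with the trajectories in $R$, rather than with solutions of regularized problems. The parameters satisfy the following assumption in the rest of the paper.

*Assumption 2:* (A2) The numbers $\gamma_k,\epsilon_k$ are positive, $\epsilon_k$ is nonincreasing with limit zero, and $\sum_k\gamma_k\epsilon_k=\infty$.

We write

$$\beta_k=\gamma_k\epsilon_k,\quad \theta_k=\frac{\gamma_k}{\epsilon_k},\quad p_k=\beta_k+\gamma_k^2,\quad t_k=\sum_{j<k}\gamma_j,\quad s_k=\sum_{j<k}\beta_j .$$

Both $t_k$ and $s_k$ tend to infinity. We view a run in the rotating frame

$$\xi_k=U(t_k)(x_k-x^*).$$

Then $\|\xi_k\|=\|x_k-x^*\|$ and $\operatorname{dist}(\xi_k,D)=\operatorname{dist}(x_k,R)$. A run *started at $m$* satisfies (1) for $k\ge m$, with $x_m\in K$ arbitrary.

### A. An averaging inequality

The first lemma uses a standard comparison between discrete steps and a monotone flow; see [18] for such estimates.

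**Lemma 3:** Let $\gamma_k\to0$ and $M,\alpha>0$. There are $m_0$ and $\tau$ such that every run started at $m\ge m_0$, with $x_k\in K_M$ and $\|e_k\|\le M$ for all $k\geq m$, satisfies

$$\operatorname{dist}(x_q,R)\le\operatorname{dist}(x_m,R)+\alpha\quad\text{for all } q\ge m,$$

and $\operatorname{dist}(x_q,R)\le\alpha$ if $t_q-t_m\ge\tau$. In particular, $\operatorname{dist}(x_k,R)\to0$ along every bounded run with bounded errors.

*Proof:* We have $\|x_{k+1}-x_k\|\le C\gamma_k$, where $C$ does not depend on the run. Fix $j\ge m$ and let $y(t)=S(t-t_j)x_j\in K_M$. For $k\ge j$, put $w=y(t_k)$. Nonexpansiveness of $\Pi_K$ gives

$$\|x_{k+1}-w\|^2\le\|x_k-w\|^2-2\gamma_k\langle F(x_k),x_k-w\rangle+Cp_k .$$

For almost every $t\in[t_k,t_{k+1}]$, monotonicity gives

$$\begin{aligned}\tfrac12\tfrac{d}{dt}\|y(t)-x_{k+1}\|^2&\le-\langle F(y(t)),y(t)-x_{k+1}\rangle\\&\le-\langle F(x_k),y(t)-x_k\rangle+C\gamma_k\\&\le\langle F(x_k),x_k-w\rangle+C\gamma_k .\end{aligned}$$

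Integrating, adding the two bounds and summing over $k$, we obtain

$$\|x_q-S(t_q-t_j)x_j\|^2\le C(t_q-t_j)\sup_{k\ge j}(\epsilon_k+\gamma_k).$$

Choose $\tau$ by Lemma 1(d), with accuracy $\alpha/2$ on $K_M$. Choose $m_0$ so that $\gamma_k\le1$ for $k\ge m_0$, and so that the right side above is at most $\alpha^2/4$ whenever $j\ge m_0$ and $t_q-t_j\le\tau+1$. If $t_q-t_m\ge\tau$, use the largest $j$ with $t_q-t_j\ge\tau$. Otherwise, use $j=m$ and the fact that $S(t)$ does not increase the distance to $R$. ■

The next lemma is the main estimate. When $\gamma_k$ is proportional to $\epsilon_k$, the error $C\gamma_k^2$ used above is as large as the effect of the regularization. We show that only the part of this error produced by $B$ survives summation.

**Lemma 4:** For $M,T>0$, there are a constant $C$ and a function $\Delta$, with $\Delta(\alpha)\to0$ as $\alpha\downarrow0$, that have the following property. Let $0<\alpha\le\frac12$. Suppose that $\sum_{k=m}^{q-1}p_k\le T$ and that a run satisfies

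$$x_k\in K_M,\qquad\|e_k\|\le M,\qquad\operatorname{dist}(x_k,R)\le\alpha,\qquad\gamma_k,\epsilon_k\le\alpha^2$$

for $m\le k\le q$. Then

$$\|\xi_q-\xi_m\|\le2\alpha+C\Big(\sum_{k=m}^{q-1}p_k\Big)^{1/2}, \tag{5}$$

and, for every $\eta\in D$ with $\|\eta\|\le M$,

$$\|\xi_q-\eta\|^2\le\|\xi_m-\eta\|^2-2\sum_{k=m}^{q-1}\beta_k\big\langle\nabla\Phi_{\theta_k}(\xi_k)+U(t_k)e_k,\ \xi_k-\eta\big\rangle+\Delta(\alpha). \tag{6}$$

*Proof:* All constants depend only on the game, $M$ and $T$. Define

$$\omega(h)=h+\sup\{\|G(x)-G(x')\|:x,x'\in K_M,\ \|x-x'\|\le h\}.$$

This function is nondecreasing and tends to zero with $h$. For $\eta$ as in the statement, put

$$y_k=x^*+U(-t_k)\eta\in R,\qquad u_k=x_k-y_k,\qquad r_k=x_{k+1}-x_k+\gamma_kB(x_k-x^*).$$

Then $U(t_k)u_k=\xi_k-\eta$ and $\|u_{k+1}-u_k\|\le C\gamma_k$. The vector $r_k$ does not depend on $\eta$. We can therefore estimate it with one choice of $\eta$ and use the estimate for any other.

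*Step 1: One iteration.* Expanding the matrix exponential gives

$$u_{k+1}-r_k=(I-\gamma_kB)u_k-\tfrac12\gamma_k^2B^2(y_k-x^*)+O(\gamma_k^3).$$

Since $B$ is skew-symmetric,

$$\|u_{k+1}-r_k\|^2=\|u_k\|^2+\gamma_k^2\langle B(x_k-x^*),Bu_k\rangle+O(\gamma_k^3).$$

The variational characterization of the projection in (1), tested at $y_{k+1}$, reads

$$\langle r_k+\gamma_kG(x_k)+\beta_k(x_k+e_k),\,u_{k+1}\rangle\le0.$$

Combining the last two relations, we get

$$\begin{aligned}\|u_{k+1}\|^2+\|r_k\|^2\le{}&\|u_k\|^2+\gamma_k^2\langle B(x_k-x^*),Bu_k\rangle-2\beta_k\langle x_k+e_k,u_k\rangle\\&-2\gamma_k\langle G(x_k),u_{k+1}\rangle+C\gamma_kp_k .\end{aligned} \tag{7}$$

We bound the term containing $G$ in two ways. The map $G$ is monotone, and $\langle G(y_k),u_{k+1}\rangle\ge0$ by Lemma 1(b). Hence

$$-\langle G(x_k),u_{k+1}\rangle\le-\langle G(x_k)-G(y_k),u_{k+1}-u_k\rangle\le C\gamma_k\,\omega(\|u_k\|). \tag{8}$$

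We also have $\langle G(x_k),u_k\rangle\ge\langle G(y_k),u_k\rangle\ge0$. The vector

$$u_{k+1}-u_k-r_k=-\gamma_kB(x_k-x^*)-(y_{k+1}-y_k)$$

lies in $V$ and has norm $O(\gamma_k)$. It is therefore orthogonal to $G(\Pi_Rx_k)$, and $\Pi_Rx_k\in K_M$. Thus

$$-\langle G(x_k),u_{k+1}\rangle\le-\langle G(x_k),u_{k+1}-u_k\rangle\le C\|r_k\|+C\gamma_k\,\omega(\alpha). \tag{9}$$

*Step 2: The vectors $r_k$ are small.* By (7) and (8),

$$\|u_{k+1}\|^2+\|r_k\|^2\le\|u_k\|^2+Cp_k\big(\omega(\|u_k\|)+\gamma_k\big). \tag{10}$$

Fix $a\in[m,q]$ and take $\eta=\Pi_D\xi_a$. Its norm is at most $M$ because $0\in D$, and $\|u_a\|\le\alpha$. The last term in (10) is at most $Cp_k$, so

$$\|u_j\|^2\le\alpha^2+C\sum_{k=a}^{j-1}p_k\qquad(a\le j\le q).$$

This proves (5).

Since $p_k\le\alpha$, we can split $\{m,\dots,q-1\}$ into at most $T/\alpha+1$ consecutive blocks, each with $\sum p_k\le2\alpha$. On a block starting at $a$, the same choice of $\eta$ gives $\|u_k\|\le C\sqrt\alpha$ and $\|\xi_k-\xi_a\|\le C\sqrt\alpha$. Summing (10) over the block yields $\sum\|r_k\|^2\le\alpha^2+C\alpha\,\omega(C\sqrt\alpha)$. Summing over the blocks and applying the Cauchy–Schwarz inequality, we obtain

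$$\sum_{k=m}^{q-1}\gamma_k\|r_k\|\le C\,\omega(C\sqrt\alpha)^{1/2}. \tag{11}$$

*Step 3: Averaging.* Now let $\eta$ be arbitrary. Since $x^*-c\perp\ker B$, we can write $x^*=c+Bv$ for a fixed vector $v$. The second and third terms on the right of (7) add up to

$$-2\beta_k\big\langle\nabla\Phi_{\theta_k}(\xi_k)+U(t_k)e_k+U(t_k)Bv,\ \xi_k-\eta\big\rangle .$$

Observe that $\gamma_kU(t_k)Bv=(U(t_{k+1})-U(t_k))v+O(\gamma_k^2)$. The sequence $\epsilon_k$ is nonincreasing and at most $\alpha^2$, so summation by parts gives $\|\sum\beta_kU(t_k)Bv\|\le C\alpha^2$ on each block. Replacing $\xi_k$ by its value at the start of the block costs at most $C\alpha^{3/2}$ per block. Hence

$$\Big|\sum_{k=m}^{q-1}\beta_k\langle U(t_k)Bv,\xi_k-\eta\rangle\Big|\le C\sqrt\alpha. \tag{12}$$

Summing (7) and using (9), (11) and (12) proves (6). ■

**Lemma 5:** Let $\beta_k\to0$ and $\kappa>0$, and let $a_k\ge0$ be bounded. Suppose that, for each $T$,

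$$a_q\le a_m-\kappa\sum_{k=m}^{q-1}\beta_ka_k+o(1)$$

as $m\to\infty$, uniformly over $q\ge m$ with $s_q-s_m\le T$. Then $a_k\to0$.

*Proof:* For large $q$, choose $m$ with $T\le s_q-s_m\le T+1$, and let $j$ minimize $a_k$ over $m\le k<q$. The hypothesis on $[m,q]$ gives $\kappa Ta_j\le\sup_ka_k+o(1)$. On $[j,q]$ it gives $a_q\le a_j+o(1)$. Thus $\limsup_qa_q\le\sup_ka_k/(\kappa T)$ for every $T$. ■

### B. Continuous monotone Nash games

Let $\ell=\limsup_{x\in K,\,\|x\|\to\infty}\|F(x)\|/\|x\|$, with $\ell=0$ when $K$ is bounded.

**Theorem 1:** Let (A1) and (A2) hold, and let $e_k\to0$. Suppose that some $\theta\in[0,\infty)$ satisfies

$$\theta\rho^2<2\qquad\text{and}\qquad\sum_k\gamma_k\max\{\gamma_k-\theta\epsilon_k,0\}<\infty. \tag{13}$$

This is the case if $\limsup_k\gamma_k/\epsilon_k<2/\rho^2$, and also if $\sum_k\gamma_k^2<\infty$. Then every bounded run converges to $x^*$. If, in addition, $\ell<\infty$ and $\theta\ell^2<2$, then every run is bounded.

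*Proof:* Let $\sigma_k$ be the summands in (13). Then $\gamma_k^2\le\theta\beta_k+\sigma_k$ and $\gamma_k\le\theta\epsilon_k+\sqrt{\sigma_k}\to0$.

Consider a bounded run. By Lemma 3, $\operatorname{dist}(\xi_k,D)\to0$. If $s_q-s_m\le T$, then $\sum_{k=m}^{q-1}p_k\le(1+\theta)T+\sum_k\sigma_k$. So Lemma 4 applies on such intervals, with $\alpha\to0$ as $m\to\infty$. By (4), $\langle c,\xi_k\rangle\ge-o(1)$, and therefore

$$\begin{aligned}-2\beta_k\langle\nabla\Phi_{\theta_k}(\xi_k)+U(t_k)e_k,\xi_k\rangle&\le-(2\beta_k-\rho^2\gamma_k^2)\|\xi_k\|^2+o(\beta_k)\\&\le-(2-\theta\rho^2)\beta_k\|\xi_k\|^2+C\sigma_k+o(\beta_k).\end{aligned}$$

Inequality (6) with $\eta=0$, together with Lemma 5, gives $\|x_k-x^*\|=\|\xi_k\|\to0$.

It remains to prove boundedness. Put $d_k=\|x_k-x^*\|$ and choose $\ell_1>\ell$ with $\theta\ell_1^2<2$. For large $M$, the inequality $d_k\ge M$ implies $\|F(x_k)-F(x^*)\|\le\ell_1d_k$. Now use $x^*=\Pi_K(x^*-\gamma_kF(x^*))$ and monotonicity. There are $\kappa,C>0$, independent of $M$, such that for all large $k$ with $d_k\ge M$,

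$$d_{k+1}\le\sqrt{(1-\beta_k)^2+\ell_1^2\gamma_k^2}\;d_k+C\beta_k\le(1-\kappa\beta_k+\ell_1^2\sigma_k)d_k+C\beta_k .$$

Enlarge $M$ so that $\kappa M\ge C$. If $d_k<M$ and $k$ is large, then $d_{k+1}\le M+1$. In both cases,

$$\max\{d_{k+1},M+1\}\le(1+\ell_1^2\sigma_k)\max\{d_k,M+1\}.$$

Since $\sum_k\sigma_k<\infty$, the run is bounded. ■

Taking $\theta=0$ recovers [14, Theorem 1], with linear growth in place of Lipschitz continuity. Boundedness of $X^*$, monotonicity of $\gamma_k$ and the last condition in (2) are not needed. Either of the two middle conditions in (2) suffices without the other.

For example, let $\gamma_k=\gamma_0(k+1)^{-a}$ and $\epsilon_k=\epsilon_0(k+1)^{-b}$, with $0<b\le a$ and $a+b\le1$. If $a>b$, convergence holds whenever $\ell<\infty$. If $a=b$, it holds whenever $\gamma_0\max\{\rho,\ell\}^2<2\epsilon_0$. By Lemma 2, every choice of $\gamma_0$ and $\epsilon_0$ works for a monotone potential game on bounded strategy sets.

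## IV. SCHEMES WITH PROPORTIONAL PARAMETERS

In this section, $K$ is bounded and $\gamma_k/\epsilon_k\to\theta\in[0,\infty)$. We first show that, in the rotating frame, the scheme follows the projected gradient flow of $\Phi_\theta$ on $D$. The compactness argument is that of the ODE method [2], and the limit is identified through an integral inequality of the kind used in [3, Ch. III].

**Lemma 6:** For each $l$, let $(x_k^l)$ be a run started at $m_l$, where $m_l\to\infty$ and

$$\sup_{k\ge m_l}\big(\operatorname{dist}(x^l_k,R)+\|e^l_k\|\big)\to0.$$

Given $k_l\ge m_l$, set $\zeta^l(s)=\xi^l_k$ for $s_k\le s_{k_l}+s<s_{k+1}$. Let $I=[0,\infty)$; if $s_{k_l}-s_{m_l}\to\infty$, we may also take $I=\mathbb R$. Then a subsequence of $(\zeta^l)$ converges locally uniformly on $I$ to a Lipschitz curve $\zeta:I\to D$, and almost everywhere

$$-\dot\zeta-\nabla\Phi_\theta(\zeta)\in\mathcal N_D(\zeta),\qquad\frac{d}{ds}\Phi_\theta(\zeta)=-\|\dot\zeta\|^2. \tag{14}$$

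*Proof:* Since $p_k=(1+\theta_k)\beta_k$, inequality (5) gives $\|\zeta^l(s')-\zeta^l(s)\|\le C|s'-s|^{1/2}+o(1)$ on bounded intervals. The Arzelà–Ascoli argument yields a continuous, locally uniform subsequential limit $\zeta$ with values in $D$. Passing to the limit in (6), we obtain, for $s<s'$ and $\eta\in D$,

$$\|\zeta(s')-\eta\|^2\le\|\zeta(s)-\eta\|^2-2\int_s^{s'}\langle\nabla\Phi_\theta(\zeta(\tau)),\zeta(\tau)-\eta\rangle\,d\tau .$$

Take $\eta=\zeta(s)$ and let $\mu=\max_{\tau\in[s,s']}\|\zeta(\tau)-\zeta(s)\|$. Then $\mu^2\le C(s'-s)\mu$, so $\zeta$ is Lipschitz.

At a point of differentiability, the integral inequality gives $\langle\dot\zeta+\nabla\Phi_\theta(\zeta),\zeta-\eta\rangle\le0$ for all $\eta\in D$. This is the inclusion in (14). Taking $\eta=\zeta(s\pm h)$, dividing by $h$ and letting $h\downarrow0$ gives $\langle\dot\zeta+\nabla\Phi_\theta(\zeta),\dot\zeta\rangle=0$. This is the identity in (14). ■

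**Theorem 2:** Let (A1) and (A2) hold, let $K$ be bounded, and let $\gamma_k/\epsilon_k\to\theta<\infty$. Then every run with $e_k\to0$ converges to $x^*$ if and only if $\Sigma_\theta=\{0\}$. Moreover, for each $\eta\in\Sigma_\theta$ and each $x_0\in K$, there are errors $e_k\to0$ for which

$$\|x_k-S(t_k)(x^*+\eta)\|\to0.$$

*Proof:* Suppose that $\Sigma_\theta=\{0\}$. Consider a run with $e_k\to0$ and a convergent subsequence $\xi_{k_l}\to\bar\xi$. Choose $m_l\to\infty$ with $s_{k_l}-s_{m_l}\to\infty$. Lemmas 3 and 6 give a solution $\zeta:\mathbb R\to D$ of (14) with $\zeta(0)=\bar\xi$.

Since $D$ is compact, $\int_{\mathbb R}\|\dot\zeta\|^2<\infty$. Hence there are sequences of times tending to $+\infty$ and to $-\infty$ along which (14) holds, $\dot\zeta\to0$, and $\zeta$ converges. The graph of $\mathcal N_D$ is closed, so both limits belong to $\Sigma_\theta$ and equal $0$. The identity in (14) now gives $\int_{\mathbb R}\|\dot\zeta\|^2=0$. Thus $\zeta\equiv0$ and $\bar\xi=0$, which proves that $x_k\to x^*$.

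Now let $\eta\in\Sigma_\theta$. Generate a run using the errors

$$e_k=\tfrac12\theta\rho^2\big(x_k-x^*-U(-t_k)\eta\big).$$

They are bounded because $K$ is bounded, so Lemmas 3 and 4 apply. Since $U(t_k)e_k=\frac12\theta\rho^2(\xi_k-\eta)$ and $\theta_k\to\theta$,

$$\begin{aligned}\langle\nabla\Phi_{\theta_k}(\xi_k)+U(t_k)e_k,\xi_k-\eta\rangle&\ge\|\xi_k-\eta\|^2+\langle\nabla\Phi_\theta(\eta),\xi_k-\eta\rangle-o(1)\\&\ge\|\xi_k-\eta\|^2-o(1).\end{aligned}$$

The last step uses $\eta\in\Sigma_\theta$ and $\operatorname{dist}(\xi_k,D)\to0$. By (6) and Lemma 5, $\xi_k\to\eta$. Consequently $e_k\to0$ and $\|x_k-S(t_k)(x^*+\eta)\|\to0$. In particular, $\|x_k-x^*\|\to\|\eta\|$, so convergence to $x^*$ fails if $\eta\ne0$. ■

The criterion becomes a numerical threshold when $x^*$ is relatively interior to the equilibrium set. This includes every game with a unique equilibrium.

**Theorem 3:** Under the hypotheses of Theorem 2, suppose that $x^*\in\operatorname{ri}X^*$.

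(a) Every run with $e_k\to0$ converges to $x^*$ if and only if $\theta\rho^2<2$.

(b) If $\theta\rho^2>2$, there are an index $m_0$ and a nonempty relatively open set $O\subseteq K$ such that every exact run started at $m\ge m_0$ from a point of $O$ stays bounded away from $X^*$.

*Proof:* The linear function $\langle x^*,\cdot\rangle$ is nonnegative on $X^*-x^*$, and $0$ is relatively interior to this set. So the function vanishes there, and (4) gives $c\perp V$.

Next we show that $0\in\operatorname{ri}D$. Take a ball of $V$ contained in $D$, with center $\eta$. Its images under $U(t)$ lie in $D$. By convexity and closedness, so does the ball of the same radius about $P_0\eta$. Since $0\in\operatorname{ri}(X^*-x^*)$, a small negative multiple of $P_0\eta$ also lies in $D$. Hence $D$ contains a ball of $V$ about $0$, of some radius $r_0>0$.

On $V$ we now have $\Phi_\theta(\xi)=\frac12\langle H\xi,\xi\rangle$, where $H=I-\frac\theta2B^TB$ maps $V$ into itself.

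(a) Sufficiency follows from Theorem 1. If $\theta\rho^2\ge2$, choose $\eta_0\in D\setminus\{0\}$ with $\|B\eta_0\|=\rho\|\eta_0\|$. Then $\Phi_\theta(\eta_0)\le0=\Phi_\theta(0)$. Thus $\Phi_\theta$ has a nonzero minimizer on $D$, and Theorem 2 applies.

(b) Now $\Phi_\theta(\eta_0)<0$. Let $\lambda_0$ be the smallest modulus of a nonzero eigenvalue of $H$. If $\xi\in\Sigma_\theta$ and $H\xi\ne0$, testing stationarity at $-r_0H\xi/\|H\xi\|$ gives

$$r_0\|H\xi\|\le-2\Phi_\theta(\xi)\le\|H\xi\|^2/\lambda_0 .$$

It follows that $\Phi_\theta(\xi)\le-\lambda_0r_0^2/2$. If $H\xi=0$, then $\Phi_\theta(\xi)=0$. We can therefore choose $b>0$ such that $\Phi_\theta(\eta_0)\le-3b$ and $-2b\notin\Phi_\theta(\Sigma_\theta)$.

We claim that exact runs started late enough, and close enough to $x^*+\eta_0$, satisfy $\Phi_\theta(\xi_k)<-b$ at all times. This proves (b), because $\Phi_\theta(\xi_k)=\Phi_\theta(x_k-x^*)$ and $\Phi_\theta\ge0$ on $X^*-x^*$.

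If the claim fails, there are exact runs started at $m_l\to\infty$, from points tending to $x^*+\eta_0$, with first indices $q_l$ at which $\Phi_\theta\ge-b$. Let $k_l<q_l$ be the last earlier index at which $\Phi_\theta\le-2b$. Lemmas 3 and 6 give a limit curve $\zeta$ on $[0,\infty)$, and (14) shows that $\Phi_\theta(\zeta(s))\le-2b$ for all $s$.

Along the chosen subsequence, $s_{q_l}-s_{k_l}\to\infty$, since otherwise $\Phi_\theta(\zeta)$ would reach $-b$. The choice of $k_l$ then gives $\Phi_\theta(\zeta(s))\ge-2b$ for all $s>0$. By (14), $\zeta$ is constant and equal to a point of $\Sigma_\theta$ with value $-2b$. This is a contradiction. ■

Any game can be translated so that the origin lies in $\operatorname{ri}X^*$, and translation does not change $\rho$. Hence, for *each* game with bounded strategy sets and $\rho>0$, the constant $2/\rho^2$ is the best one valid for all centers of regularization.

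*Example 1 (zero-sum matrix games):* Let $K$ be a product of two simplices and $F(u,v)=(Qv,-Q^Tu)$. There is an equilibrium $\bar x$ at which every unused pure strategy is strictly suboptimal [12]. Let $P_1$ and $P_2$ be the orthogonal projectors onto the vectors that have zero sum and vanish outside the respective supports of $\bar x$. Let $W$ be the product of their ranges.

By Lemma 1, $F(\bar x)=G(\bar x)\perp V$. Thus points of $R$ use only strategies in these supports, and $V\subseteq W$. Conversely, the solutions of $\dot y=-\Pi_WF(y)$ in $\bar x+W$ keep a constant distance from $\bar x$. By strict suboptimality, those close to $\bar x$ are trajectories of gradient play. Hence $V=W$ and

$$\rho=\|P_1QP_2\|.$$

Payoffs of unused strategies can make the Lipschitz constant arbitrarily large without changing $\rho$.

*Example 2 (a boundary equilibrium):* Let $K=[-1,1]^2\times[1,2]$, write $x=(w,z)$, and put $Jw=(-w_2,w_1)$. With $\mathcal C=\{(w,z):\|w\|\le z-1\}$, define

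$$F(x)=(Jw,0)+x-\Pi_{\mathcal C}x .$$

Here $x^*=c=(0,0,1)$. Identity (3) gives $R\subseteq\mathcal C$, and the circles in $\mathcal C\cap K$ about the $z$-axis are trajectories. So $\rho=1$ and $D=\{(w,h):\|w\|\le h\le1\}$.

Testing stationarity at $0$, a nonzero point of $\Sigma_\theta$ must satisfy $h+h^2\le(\theta/2-1)\|w\|^2$. This forces $\theta\ge6$. For $\theta\ge6$, the points with $\|w\|=h=1$ are stationary. By Theorem 2, the threshold of this game is $6$ rather than $2$. Thus the interiority hypothesis of Theorem 3 cannot be omitted.

## V. SCHEMES WITH DIVERGENT RATIO

When $\rho=0$ and $K$ is bounded, Theorem 1 allows every bounded ratio $\gamma_k/\epsilon_k$. We show that the ratio cannot tend to infinity, however slowly.

**Proposition 4:** Let (A2) hold and let $\gamma_k/\epsilon_k\to\infty$. There is a three-player monotone game on a compact box, with $F$ continuously differentiable and $\rho=0$, in which the exact run fails to converge to $x^*$ for almost every initial point.

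*Proof:* Put $\delta_k=\sup_{j\ge k}\theta_j^{-1/4}$. Then $\delta_k\downarrow0$ and $\theta_k\delta_k^2\to\infty$. Define

$$\chi(r)=\sum_{j\ge0}2^{-j-3}\Big(\min_{k\le j}\gamma_k\Big)\min\{1,\max\{r-\delta_j,0\}\}.$$

This function is continuous and nondecreasing, vanishes at $0$, and is positive for $r>0$. It also satisfies $\chi(\delta_k)\le\gamma_k/4$. Let $g''=\chi$ with $g(0)=g'(0)=0$. Then $g'(r)\le r\chi(r)$ and $g(r)\le rg'(r)/2$.

Take $K$, $x=(w,z)$ and $J$ as in Example 2. The function $\psi(w,z)=z\,g(\|w\|/z)$ is the perspective of a convex $C^2$ function, so it is convex and $C^2$ for $z>0$. The costs $\psi-w_1w_2$, $\psi+w_1w_2$ and $\psi$ give the monotone mapping $F=(Jw,0)+\nabla\psi$. It vanishes where $w=0$, so $x^*=(0,0,1)$. For $x\in R$, identity (3) gives

$$0=\langle\nabla\psi(x),x-x^*\rangle\ge\psi(x).$$

Thus $w=0$ on $R$, and $\rho=0$.

Write the iterates of an exact run as $(w^k,z^k)$. Suppose that $w^0\ne0$ and that the run converges to $x^*$. Put

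$$\lambda_k=\frac{\|w^k\|}{z^k},\qquad h_k=\frac{g'(\lambda_k)}{\|w^k\|}\le\chi(\|w^k\|).$$

The vector $w^{k+1}$ is the projection of $(1-\beta_k-\gamma_kh_k)w^k-\gamma_kJw^k$ onto $[-1,1]^2$, so it is never zero. For large $k$, the only constraint that can be active is $z\ge1$. Therefore

$$\begin{aligned}\|w^{k+1}\|^2&\ge(1+\gamma_k^2-2\beta_k-2\gamma_kh_k)\|w^k\|^2,\\ z^{k+1}&\ge z^k+\tfrac12\gamma_k\lambda_kg'(\lambda_k)-2\beta_k .\end{aligned} \tag{15}$$

Eventually $2\beta_k\le\gamma_k^2/4$, and $h_k\to0$. The factor in the first line of (15) is then at least $1-\frac43h_k^2\ge\frac14$. It is at least $1+\gamma_k^2/4$ whenever $\|w^k\|\le\delta_k$. Since $\sum_k\gamma_k^2=\infty$, the inequality $\|w^k\|>\delta_k$ holds at arbitrarily large indices. Induction from such an index gives $\|w^k\|\ge\delta_k/2$ for all large $k$. Hence $\theta_k\|w^k\|^2\to\infty$.

Finally, let $E_k=\|w^k\|^2+8z^k$. Since $h_k\|w^k\|^2\le2\lambda_kg'(\lambda_k)$, the inequalities (15) give

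$$E_{k+1}-E_k\ge\beta_k\big(\theta_k\|w^k\|^2-20\big)\ge\beta_k$$

for all large $k$. By (A2), $E_k\to\infty$, which is impossible on $K$. ■

## REFERENCES

[1] A. B. Bakushinskii and B. T. Polyak, **On the solution of variational inequalities**, *Soviet Mathematics Doklady* **15** (1974), 1705–1710.

[2] M. Benaïm, **Dynamics of stochastic approximation algorithms**, *Séminaire de Probabilités XXXIII*, Springer, 1999, pp. 1–68.

[3] H. Brezis, **Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert**, North-Holland, 1973.

[4] R. E. Bruck, **A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space**, *Journal of Mathematical Analysis and Applications* **48** (1974), 114–126.

[5] D. Burago, Y. Burago, and S. Ivanov, **A course in metric geometry**, American Mathematical Society, 2001.

[6] Y. Cai and W. Zheng, **Last-iterate convergence of anchored gradient descent**, arXiv:2604.12235, 2026.

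[7] Z. Chen, **A unifying view of anchoring via operator-side Tikhonov regularization**, arXiv:2605.30905, 2026.

[8] R. Cominetti, J. Peypouquet, and S. Sorin, **Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization**, *Journal of Differential Equations* **245** (2008), 3753–3763.

[9] C. M. Dafermos and M. Slemrod, **Asymptotic behavior of nonlinear contraction semigroups**, *Journal of Functional Analysis* **13** (1973), 97–106.

[10] A. Duvall and E. D. Sontag, **A remark on omega limit sets for non-expansive dynamics**, arXiv:2404.02352, 2024.

[11] F. Facchinei and J.-S. Pang, **Finite-dimensional variational inequalities and complementarity problems**, Springer, 2003.

[12] A. J. Goldman and A. W. Tucker, **Theory of linear programming**, *Linear Inequalities and Related Systems*, Princeton University Press, 1956, pp. 53–97.

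[13] T. Holding and I. Lestas, **Stability and instability in saddle point dynamics, Parts I and II**, arXiv:1707.07349 and arXiv:1707.07351, 2017.

[14] A. Kannan and U. V. Shanbhag, **Distributed iterative regularization algorithms for monotone Nash games**, *IEEE Conference on Decision and Control*, 2010.

[15] A. Kannan and U. V. Shanbhag, **Distributed computation of equilibria in monotone Nash games via iterative regularization techniques**, *SIAM Journal on Optimization* **22** (2012), 1177–1205.

[16] J. Koshal, A. Nedić, and U. V. Shanbhag, **Regularized iterative stochastic approximation methods for stochastic variational inequality problems**, *IEEE Transactions on Automatic Control* **58** (2013), 594–609.

[17] H. Lu, **An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems**, *Mathematical Programming* **194** (2022), 1061–1112.

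[18] J. Peypouquet and S. Sorin, **Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time**, *Journal of Convex Analysis* **17** (2010), 1113–1163.

[19] R. T. Rockafellar, **On the maximality of sums of nonlinear monotone operators**, *Transactions of the American Mathematical Society* **149** (1970), 75–88.

[20] M. Rosca, Y. Wu, B. Dherin, and D. G. T. Barrett, **Discretization drift in two-player games**, *International Conference on Machine Learning*, 2021.

[21] A. Surina, A. Suggala, G. Tsoukalas, A. Kovsharov, S. Shirobokov, F. J. R. Ruiz, P. Kohli, and S. Chaudhuri, **An improved last-iterate convergence rate for anchored gradient descent ascent**, arXiv:2604.03782, 2026.

[22] T. Tatarenko and L. W. Hacker, **Tikhonov regularization for monotone v-GNE problems with non-linear constraints**, arXiv:2611.36188, 2026.
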